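\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Gs}{G^{\sharp}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}

\title[Convergence rate of the outer spectrum]{\bf Convergence rate of the whole outer spectrum to Ginibre for i.i.d.\ matrices with vanishing third moments}
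\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times n$ matrix with i.i.d.\ real or complex entries that have finite moments of all orders and agree with a standard Gaussian up to the third moment. Let $G$ be the Ginibre matrix over the same field. We compare the sets of all eigenvalues of $X$ and of $G$ outside the circle of radius $\sqrt{n-m}$, for $n^{1/2+\varepsilon}\le m\le n^{1/2+\delta}$ and a small absolute constant $\delta$. The two sets can be coupled so that, except with probability $O(m/n)$, they match point by point within any fixed negative power of $n$. If the entries have an $L^1$-H\"older density, the same bound holds in total variation. For complex entries with fourth cumulant $\kappa$, the optimal failure probability is
$$\Big(\frac{|\kappa|}{\sqrt{2\pi e}}+o(1)\Big)\frac mn .$$
In both fields we obtain an Edgeworth expansion to all orders. One consequence is the Gumbel law for the spectral radius of such real matrices, including random sign matrices.
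\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G55, 60G70

\section{Introduction}

The Ginibre ensembles \cite{Gin} are the $n\times n$ matrices $G$ with i.i.d.\ standard Gaussian entries in $\F=\R$ or $\C$. Put $\beta=\dim_\R\F$ and write $R(M)$ for the spectral radius of a matrix $M$. Rider \cite{Rid} ($\beta=2$) and Rider and Sinclair \cite{RS} ($\beta=1$) showed that
\begin{equation}\label{gumbel}
\lim_{n\to\infty}\PP\Big(\sqrt{4\gamma_n}\big(R(G)-\sqrt n-\tfrac12\sqrt{\gamma_n}\big)\le x\Big)=e^{-\frac\beta2e^{-x}},
\end{equation}
where $\gamma_n=\log n-2\log(\sqrt{2\pi}\log n)$. For $\beta=2$, Ma and Meng \cite{MM} found the exact speed in \eqref{gumbel}, which is of order $\log\log n/\log n$. Their proof rests on Kostlan's theorem \cite{Kos}: the squared moduli of the eigenvalues are distributed, as a set, like independent Gamma variables.

For non-Gaussian entries one argues by comparison with $G$. Correlation functions of fixed order near a point of the edge were shown to be universal by Tao and Vu \cite{TV15} under four matching moments, and by Cipolloni, Erd\H os and Schr\"oder \cite{CES21} under two. Cipolloni, Erd\H os and Xu \cite{CEX} proved \eqref{gumbel} for complex i.i.d.\ matrices and left the real case for later work. Hu and Ma \cite{HM} used their comparison theorem to show that the speed found in \cite{MM} is universal. These comparisons involve a bounded number of eigenvalues or linear statistics, and their error is a small unspecified power of $n$.

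It is natural to ask how much of the spectrum is universal jointly, and how fast. The whole spectrum is not, since the variance of macroscopic linear statistics depends on the fourth cumulant \cite{CES23}. We show that the joint law of all eigenvalues in a boundary layer is universal, at resolutions far below their spacing. The layer goes around the entire circle and is polynomially many spacings deep. In the complex case we find the exact rate, and Kostlan's description of the layer carries over to non-Gaussian matrices at that rate.

Let $X$ have i.i.d.\ entries distributed as a fixed $\F$-valued variable $\chi$, and let $g$ be standard Gaussian in $\F$, with $\E|g|^2=1$. We always assume that
\begin{equation}\label{mom}
\E|\chi|^p<\infty\ \text{ for all }p,\qquad \E\chi^a\bar\chi^b=\E g^a\bar g^b\ \text{ for }a+b\le3,
\end{equation}
and we put $\kappa=\E|\chi|^4-\E|g|^4$. Random signs and the uniform law on $\{\pm1,\pm\ii\}$ are examples. For statements in total variation we also assume that $\chi$ has a density $p_\chi$ on $\F$ such that, for some $C,\alpha>0$,
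\begin{equation}\label{dens}
\int_\F|p_\chi(x+h)-p_\chi(x)|\,dx\le C|h|^\alpha,\qquad h\in\F .
\end{equation}

Let $\Xi_r(M)$ be the multiset of eigenvalues of $M$ of modulus larger than $r$. Given an integer $m$, we take $r=\sqrt{n-m}$ and write $\Xi=\Xi_r$. This set has roughly $m$ points. For finite multisets, $\dist(\Xi,\Xi')$ is the minimum over bijections of the largest displacement, and it is $\infty$ if the sizes differ. Define
$$\Delta_K=\inf\ \PP\big(\dist(\Xi(X),\Xi(G))>n^{-K}\big),$$
with the infimum over all couplings of $X$ and $G$. With the convention $n^{-\infty}=0$, the number $\Delta_\infty$ is the total variation distance between the laws of $\Xi(X)$ and $\Xi(G)$.

We call $K$ \emph{admissible} if $2\le K<\infty$, or if $K=\infty$ and \eqref{dens} holds. A \emph{$K$-test function} is a measurable function $\Phi$ of finite multisets with $|\Phi|\le1$ which, if $K<\infty$, is $n^K$-Lipschitz for $\dist$.

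The corrections to the Ginibre law are given by polynomial weights. With $S=\Tr G^*G$ and $\nu=2n-1+2/\beta$, set
$$W(G)=\frac{\beta^2}{8n^2}\Big[(S-n^2)^2-\frac4\beta S+\frac2\beta n^2+\frac2\beta\big(\Tr(G^*G)^2-2\nu S+\nu n^2\big)\Big].$$
Let $h_\alpha$ be the orthonormal Hermite polynomials in the $\beta n^2$ real coordinates of $G$, and set $T_d(G)=\sum_{|\alpha|=d}\E[h_\alpha(X)]\,h_\alpha(G)$.

\begin{thm}\label{th1}
There is an absolute constant $\delta>0$ with the following property. Let $\F=\R$ or $\C$ and assume \eqref{mom}. Fix $\varepsilon\in(0,\delta)$, an admissible $K$ and an integer $N\ge1$. Then, uniformly in $n^{1/2+\varepsilon}\le m\le n^{1/2+\delta}$ and in $K$-test functions $\Phi$,
\begin{align}
\Delta_K&=O(m/n),\label{upper}\\
\E\Phi(\Xi(X))&=\E\big[(1+\kappa W(G))\,\Phi(\Xi(G))\big]+O(m^2/n^2),\label{first}\\
\E\Phi(\Xi(X))&=\sum_{d=0}^{32N}\E\big[T_d(G)\,\Phi(\Xi(G))\big]+O(n^{-N}).\label{all}
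\end{align}
\end{thm}

For complex entries the rate \eqref{upper} is exact when $\kappa\ne0$.

\begin{thm}\label{th2}
Under the assumptions of Theorem \ref{th1} with $\F=\C$, for every sequence $m=m_n$ in the stated range,
$$\lim_{n\to\infty}\frac nm\,\Delta_K=\frac{|\kappa|}{\sqrt{2\pi e}}.$$
\end{thm}

\begin{cor}\label{cor}
Let $\F=\R$ or $\C$, assume \eqref{mom} and fix $\varepsilon>0$. Then
$$\sup_{x\ge\sqrt n}\big|\PP(R(X)\le x)-\PP(R(G)\le x)\big|=O(n^{-1/2+\varepsilon}),$$
so \eqref{gumbel} holds for $X$. The same estimate holds for the largest real part of the eigenvalues. The numbers of eigenvalues of $X$ and of $G$ in $\{|z|>\sqrt n\}$ are at total variation distance $O(n^{-1/2+\varepsilon})$.
\end{cor}

We do not optimize $\delta$, and we prove no lower bound on $\Delta_K$ for real entries. Our proof needs the third moments to vanish, which \cite{CES21,CEX} do not.

The proof uses no local law. We run $5m$ steps of the Arnoldi iteration \cite{Arn} from a random vector. The resulting Hessenberg corner determines the outer eigenvalues up to a stretched exponentially small error. Its likelihood ratio with respect to the Gaussian corner is an explicit integral over the orthogonal or unitary group, which we expand. The Hessenberg form of $G$ was used by Krishnapur and Vir\'ag \cite{KV}. Han \cite{Han} compared Arnoldi observations of i.i.d.\ and Gaussian matrices on the large deviation scale, and a Krylov reduction appears in work of Kwak \cite{Kwak} on the Hermitian edge.

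Section 2 collects the lemmas. Section 3 proves Theorem \ref{th1} and Corollary \ref{cor}, and Section 4 proves Theorem \ref{th2}.

A quantity is \emph{negligible} if it is $O(n^{-N})$ for every $N$, and an event is \emph{overwhelming} if its complement has negligible probability. Constants may depend on $\chi,\varepsilon,K,N$. The constant implied by $O(\delta)$ in an exponent is absolute, and $\delta$ is chosen last. Throughout, $n$ is large.

\section{Preparation work}

Let $\gap(M)$ be the least distance between two eigenvalues of $M$, and let $\cond(M)$ be the least condition number of a matrix diagonalizing $M$. We begin with three known facts.

\begin{lem}\label{known}
{\rm(1)} For each $N$ there is $N'$ such that $\PP(\|(X-z)^{-1}\|\ge n^{N'})=O(n^{-N})$, uniformly in $|z|\le3n^2$.

{\rm(2)} Let $M\in\F^{n\times n}$ be deterministic with $\|M\|\le n^2$, and let $\eta,s\in(0,1]$. Then
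$$\PP\big(\gap(M+\eta G)\le s\ \text{ or }\ \cond(M+\eta G)\ge1/s\big)\le(n/\eta)^Cs^c+Ce^{-cn}.$$

{\rm(3)} For $0\le s\le n$ we have $\PP(R(G)^2>n+s)\le n^Ce^{-cs^2/n}$.
\end{lem}

Item (1) is contained in \cite[Theorem 2.1]{TV08}. Item (2) is a weak form of the tail bounds of \cite{BGKS1} for $\C$ and of \cite{BGKS2} for $\R$. Item (3) follows by integrating the mean eigenvalue densities of \cite{Gin,Ede,EKS}. These are at most $C\,\Gamma(n,|z|^2)/\Gamma(n)$, plus the density of a chi variable with $n$ degrees of freedom in the case of real eigenvalues.

Put
$$\eta=n^{-\log n},\qquad \varrho_1=e^{-n^{\varepsilon/2}},\qquad\varrho_2=e^{-n^{\varepsilon}},\qquad\varrho_3=e^{-n^{3\varepsilon/2}}.$$
We call $M$ \emph{regular} if $\|M\|\le n^3$, $\gap(M)\ge\varrho_1$ and $\cond(M)\le1/\varrho_1$.

\subsection{Two smoothing lemmas}
Condition $\chi$ on $|\chi|\le n^\delta$. This changes its moments up to order three by at most a negligible number $e_n>0$. They are restored exactly by mixing in, with weight $\sqrt{e_n}$, a law with prescribed moments within $O(\sqrt{e_n})$ of the Gaussian ones. To obtain such a law, take the uniform law of variance one on a centered interval or disc and add a small cubic polynomial to its density.

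We thus get a variable $\chi'$ satisfying \eqref{mom}, with $|\chi'|\le n^\delta$ and with $\PP(\chi'\ne\chi)$ negligible. Each fixed moment of $\chi'$ is negligibly close to that of $\chi$. Let $X'$ be the corresponding matrix. With an independent Ginibre matrix $G'$, set
$$\Xt=\sqrt{1-\eta^2}\,X'+\eta G',$$
and write $\widetilde\chi$ for an entry of $\Xt$. By Lemma \ref{known}(2), $\Xt$ and $G$ are regular with overwhelming probability.

\begin{lem}\label{smooth}
For every $N$ we have $\PP(\dist(\spec X,\spec\Xt)>n^{-N})=O(n^{-N})$. Under \eqref{dens}, the total variation distance between $X$ and $\Xt$ is negligible.
\end{lem}

\begin{proof}
By Lemma \ref{known}(1) and Markov's inequality there is $N'$ such that, with probability $1-O(n^{-N})$, the set $\{|z|\le3n^2:\|(X-z)^{-1}\|\ge n^{N'}\}$ has area at most $n^{-2N-2}$. We may also assume that $\|X\|\le n^2$ and that $\|X-\Xt\|$ is negligible.

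Let $|z|\le2n^2$ be at distance at least $2n^{-N}$ from $\spec X$. On the disc of radius $n^{-N}$ about $z$, the function $\log\|(X-\cdot)^{-1}\|$ is subharmonic. It is at most $Cn\log n$ there, because $\|M^{-1}\|\le\|M\|^{n-1}/|\det M|$. The mean value inequality gives $\|(X-z)^{-1}\|\le2n^{N'}$. So $z$ is not an eigenvalue of any matrix on the segment from $X$ to $\Xt$. By continuity, $\dist(\spec X,\spec\Xt)\le4n^{1-N}$. Since $N$ is arbitrary, the first claim follows.

Under \eqref{dens}, consecutive members of the list $\chi$, $\chi+\eta g$, $\chi'+\eta g$, $\widetilde\chi$ are at total variation distance $O(\eta^\alpha)$, negligible, and $O(\eta n^\delta)$, respectively. Now sum over the $n^2$ entries.
\end{proof}

To \emph{blur} a simple spectrum, move each eigenvalue by an independent uniform point of the disc of radius $\varrho_2$. If $\F=\R$, real eigenvalues are moved by a uniform point of $[-\varrho_2,\varrho_2]$, and conjugate eigenvalues are moved by conjugate amounts. For a measurable function $\Phi$ of the spectrum with $|\Phi|\le1$, write $\Phi(M)$ for its value at $\spec M$ and $\Phi^\circ(M)$ for its mean after blurring.

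\begin{lem}\label{blur}
Let $\Theta$ be a polynomial of bounded degree with coefficients at most $n^C$. Then $\E(\Phi^\circ-\Phi)(\Xt)$ and $\E[\Theta(G)(\Phi^\circ-\Phi)(G)]$ are negligible, uniformly in $\Phi$.
\end{lem}

\begin{proof}
Condition on $X'$, so that the matrix is Gaussian. Enumerate its eigenvalues uniformly at random. If $\F=\R$, enumerate separately the real ones and those in the upper half plane. Fix the displacements $h_i$, and let $E_i$ be the spectral projections.

The map $M\mapsto M+\sum h_iE_i$ is injective on enumerated regular matrices and preserves the number of real eigenvalues. In the eigenbasis, its differential fixes the diagonal entries and multiplies the entry $(i,j)$ by $1+(h_i-h_j)/(\lambda_i-\lambda_j)$. Its Jacobian is therefore $1+O(n^2\varrho_2/\varrho_1)$. It moves $M$ by at most $\varrho_2/\varrho_1$ in norm, so the logarithm of the Gaussian density changes by a negligible amount. Hence it changes the law of the matrix by a negligible amount in total variation.

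On regular matrices, $\Theta$ is polynomially bounded and changes negligibly under the map. The other matrices contribute negligibly by the Cauchy--Schwarz inequality. Averaging over the $h_i$ gives both claims.
\end{proof}

\subsection{The likelihood ratio of the Arnoldi data}
Let $k=5m$, and let $q_1$ be uniform on the unit sphere of $\F^n$, independent of the matrix $M$. Define $q_{j+1}$ by normalizing the component of $Mq_j$ orthogonal to $q_1,\dots,q_j$. Let $P_j$ be the orthogonal projection onto the span of $q_1,\dots,q_j$, and set
$$P=P_k,\qquad Q=(q_1,\dots,q_k),\qquad Q_+=(q_1,\dots,q_{k+1}),\qquad V=MQ=Q_+H .$$
Thus $H$ is a $(k+1)\times k$ Hessenberg matrix. Let $\mathcal F=\sigma(q_1,V)=\sigma(Q_+,H)$.

Suppose that $M=G$. Each $q_j$ is determined before $Gq_j$ is revealed. By induction, $V$ has i.i.d.\ standard Gaussian entries, and given the first $j$ steps $G(1-P_j)$ is distributed as an independent Ginibre matrix times $1-P_j$. By invariance, $Q_+$ is a Haar frame independent of $H$. \emph{Unless stated otherwise, $Q_+$, $H$ and $V$ have this Gaussian law.}

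On $\F$ and $\F^k$ we use the real inner product $\langle x,y\rangle=\beta\re\sum\bar x_jy_j$. For $w,x\in\F$ put $u=w+\ii x$, $v=\bar w+\ii\bar x$ and
$$\varphi(u,v)=\frac{\E\exp(\langle w,\widetilde\chi\rangle+\ii\langle x,\widetilde\chi\rangle)}{\E\exp(\langle w,g\rangle+\ii\langle x,g\rangle)} .$$
This is an entire function of $(u,v)$ if $\F=\C$, and of $u=v$ if $\F=\R$. Taylor's formula, \eqref{mom} and $|\chi'|\le n^\delta$ give, for $|u|,|v|\le n^{-\delta}$,
\begin{equation}\label{psi}
\psi(u,v):=\log\varphi(u,v)=\sum_{a+b\ge4}c_{ab}u^av^b,\qquad|\psi(u,v)|\le C(|u|+|v|)^4 .
\end{equation}
Hence $|c_{ab}|\le Cn^{\delta(a+b)}$. If $\F=\R$ we use only $b=0$. Up to negligible errors, $c_{22}=\kappa/4$ if $\F=\C$ and $c_{40}=\kappa/24$ if $\F=\R$.

Let $Z\in\F^{n\times k}$ be an independent standard Gaussian matrix, and define
$$A=(V+\ii Z)Q^*,\qquad B=Q(V^*+\ii Z^*),\qquad\Pi(A,B)=\prod_{i,j}\varphi(A_{ij},B_{ji}).$$
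If $\F=\R$ then $B=A^{\mathsf T}$.

\begin{lem}\label{formula}
The density of the law of $(q_1,V)$ for $M=\Xt$, relative to its law for $M=G$, is $\Lambda=\E_Z\Pi(A,B)$.
\end{lem}

\begin{proof}
The density is the conditional expectation, given $\mathcal F$, of the density of $\Xt$ relative to $G$. Integrating out $G(1-P)$ row by row gives $\prod_i\ell_Q(V_i)$. Here $V_i$ is the $i$th row of $V$, and $\ell_Q$ is the density, relative to the standard Gaussian law, of $\mathbf xQ$ for a row $\mathbf x$ of $\Xt$ and a frozen frame $Q$.

Let $p$ be the Lebesgue density of $\mathbf xQ$. Fourier inversion of $e^{\langle y,\cdot\rangle}p(\cdot)$ at the point $y$ gives
$$e^{\langle y,y\rangle}p(y)=\mathrm{const}\int_{\F^k}\E\big[e^{\langle y,\mathbf xQ\rangle+\ii\langle z,\mathbf xQ\rangle}\big]e^{-\ii\langle z,y\rangle}dz .$$
The integral converges absolutely because $\eta>0$. The expectation inside equals
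$$e^{\langle y,y\rangle/2-\langle z,z\rangle/2+\ii\langle z,y\rangle}\prod_j\varphi(u_j,v_j),$$
where $u_j,v_j$ are formed from $w_j=(yQ^*)_j$ and $x_j=(zQ^*)_j$. So $\ell_Q(y)$ is the Gaussian average in $z$ of $\prod_j\varphi(u_j,v_j)$, the constant being identified by the case $\varphi=1$.
\end{proof}

\subsection{Averaging over the group}

\begin{lem}\label{trace}
Every holomorphic polynomial $F$ in the entries of $A,B$ satisfies $\E F(A,B)=F(0,0)$. If $\mathrm w$ is a word of length $l\ge1$ in $A,B$ and $2\le p\le n/l$, then
$$\|\Tr\mathrm w\|_{L^p}\le C^lp^{3/2}\,n^{l/2}\sqrt{k/n}.$$
\end{lem}

\begin{proof}
Let $y_j,z_j$ be the columns of $V,Z$. Define $A_j,B_j$ like $A,B$, keeping only the first $j$ columns. Given the earlier columns, $q_j$ is fixed, and $F(A_j,B_j)$ is a holomorphic polynomial in $(y_j+\ii z_j,\bar y_j+\ii\bar z_j)$. Rotating the pair $(y_j,z_j)$ by an angle $\theta$ preserves its law and multiplies this vector by $e^{\ii\theta}$. So $F(A_j,B_j)$ is a martingale, which gives the first claim.

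For $F=\Tr\mathrm w$, the gradient in $(y_j,z_j)$ is at most $Cl(\|V\|+\|Z\|)^{l-1}$. By the Gaussian Poincar\'e inequality in $L^p$, each increment has $L^p$ norm at most $Cl\sqrt p\,(C\sqrt n)^{l-1}$. Burkholder's inequality multiplies this by at most $Cp\sqrt k$.
\end{proof}

Let $\Av F$ be the average of $F(UAU^*,UBU^*)$ over a Haar matrix $U$, orthogonal if $\F=\R$ and unitary if $\F=\C$. By invariance, $\E[F\mid H]=\E[\Av F\mid H]$. Let $\Pi_d$ be the homogeneous part of degree $d$ of $\Pi$, and put
$$S_{ab}=\sum_{i,j}A_{ij}^aB_{ji}^b,\qquad f=\frac{\beta^2}{8n^2}\Big((\Tr AB)^2+\frac2\beta\Tr(AB)^2\Big).$$

\begin{lem}\label{wein}
Let $D=n^{O(\delta)}$. If $\delta$ is small enough, the following bounds hold.

{\rm(1)} $\|\Av\Pi_d\|_{L^2}\le n^{-d/32}$ for $1\le d\le D$.

{\rm(2)} $\big\|\sum_{d=0}^{40}\Av\Pi_d-1-\kappa f\big\|_{L^2}\le Ck^2/n^2$, and $\|f\|_{L^2}\le Ck/n$.

{\rm(3)} $\big\|\Av|S_{ab}|^2\big\|_{L^q}\le C_qn^{O(\delta)}$ for $4\le a+b\le9$ and every fixed $q$.
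\end{lem}

\begin{proof}
We first recall the Weingarten formula \cite{CS}. Consider a product of $d$ entries of conjugated matrices, which we call letters. Each letter has a row slot and a column slot. The Haar average of the product is a sum over two pairings $\sigma,\tau$ of the $2d$ slots. If $\F=\C$, the pairings must join row slots to column slots.

Let $\ell(\sigma,\tau)$ be the number of loops of $\sigma\cup\tau$, and let $\iota$ pair the two slots of each letter. The term $(\sigma,\tau)$ is the product of three factors: the indicator that the indices agree along $\sigma$; a weight $\mathrm{Wg}(\sigma,\tau)$; and $\ell(\iota,\tau)$ traces, read along the loops of $\iota\cup\tau$. If $\F=\R$, a letter read backwards is transposed.

The number $\partial=d-\ell(\sigma,\tau)$ is the least number of switches, each re-pairing two pairs, that turn $\sigma$ into $\tau$. The matrix $\mathrm{Wg}$ is the inverse of $(n^{\ell(\sigma,\tau)})$. At most $d^2$ switches apply to any pairing, so the Neumann series gives, for $4d^2\le n$,
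\begin{equation}\label{wg}
\big|n^d\,\mathrm{Wg}(\sigma,\tau)-\one_{\sigma=\tau}\big|\le2(2d^2/n)^{\max(1,\partial)} .
\end{equation}

Apply this to a product of $p$ sums $S_{ab}$ of total degree $d$. It has $2p$ summation indices, which $\sigma$ merges into $2p-h$ classes for some $h\ge0$. Summation gives the factor $n^{2p-h}$. Call an index \emph{alone} if its class is a singleton. At most $2h$ indices are not alone.

(1) By \eqref{psi}, $\Pi_d$ is a combination of at most $C^d$ such products, with $p\le d/4$ and with coefficients at most $n^{O(\delta)d}$. There are at most $(2d)^{2d}$ pairs $(\sigma,\tau)$. By \eqref{wg}, H\"older's inequality and Lemma \ref{trace}, each term has $L^2$ norm at most $n^{O(\delta)d-e}$, where
\begin{equation}\label{expo}
e=(d/2-2p)+h+\partial+\ell(\iota,\tau)/4 .
\end{equation}
If both indices of a factor $S_{ab}$ are alone, that factor contains a loop of $\iota\cup\sigma$. Thus $\ell(\iota,\tau)\ge p-2h-\partial$, and $e\ge d/2-7p/4\ge d/16$. This proves (1).

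(2) If $h=0$, every factor has even degree. So $e\ge5/4$ unless $h=0$, $\sigma=\tau$ and $d=4p$. In that case the slots of each index are paired among themselves.

If $\F=\C$, this forces $a=b=2$ and leaves four pairings per factor. Two of them give $(\Tr AB)^2$ and two give $\Tr(AB)^2$. If $\F=\R$, there are nine pairings per factor, split into three and six. By \eqref{wg} and the values of $c_{22}$ and $c_{40}$, we get for $d\le40$
$$\big\|\Av\Pi_d-\one_{4\mid d}\,(\kappa f)^{d/4}/(d/4)!\big\|_{L^2}\le n^{-5/4+O(\delta)}\le k^2/n^2 .$$

Now $AB=(V+\ii Z)(\bar V+\ii\bar Z)^{\mathsf T}$. Each of the two matrices on the right has i.i.d.\ circular Gaussian entries. They are independent if $\F=\C$ and equal if $\F=\R$. So $n^2f$ is a sum of $O(n^2k^2)$ orthogonal quartic monomials with bounded coefficients, and $\|f\|_{L^2}\le Ck/n$. Hypercontractivity gives $\|f^p\|_{L^2}\le C(k/n)^p$ for $p\le10$, and (2) follows.

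(3) Put $l=a+b$ and apply the formula to the two factors $S_{ab}$ and $\overline{S_{ab}}$, so that $d=2l$. Call a loop \emph{mixed} if it meets both factors. A loop with $j$ letters that is not mixed contributes $O(n^{j/2})$ in every fixed $L^q$, by Lemma \ref{trace}. A mixed one contributes $O(kn^{j/2})$, since $A$ and $B$ have rank at most $k$.

Let $s\le\min(2h,4)$ be the number of indices that are not alone. They carry $ls$ slots. A mixed loop of $\iota\cup\sigma$ passes between the factors at least twice, so it uses at least four of these slots. A switch raises the number of mixed loops by at most one. Hence $\iota\cup\tau$ has at most $ls/4+\partial$ mixed loops. The exponent of $n$ in the term is therefore at most
$$4-h-l-\partial+\tfrac12(ls/4+\partial)+O(\delta)\le(l-4)(s/8-1)+O(\delta)\le O(\delta).\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{th1}}

We first prove \eqref{first} and \eqref{all} with $\Xt$ in place of $X$, for all measurable $\Phi$ with $|\Phi|\le1$ that depend on $\Xi_{r-1}$. We return to $X$ in Subsection \ref{back}.

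Run the Arnoldi iteration on $\Xt$. With a fresh Ginibre matrix $G''$, set
$$\Gs=\Xt P+G''(1-P).$$
Then $\Gs$ has the same Arnoldi data as $\Xt$, and $(\Gs,q_1)$ has density $\Lambda$ relative to $(G,q_1)$. Consider functions of the pair that are invariant under a simultaneous orthonormal change of basis. For these we may replace $\Lambda$ by $L=\E[\Lambda\mid H]$.

For an integer $D=n^{O(\delta)}$ to be chosen below, put $L_D=\sum_{d\le D}\E[\Pi_d\mid H]$. This is real, by the symmetry $Z\mapsto-Z$. Lemmas \ref{trace} and \ref{wein} give
\begin{equation}\label{LD}
\E L_D=1,\qquad\|L_D\|_{L^2}\le2 .
\end{equation}

Let $\Theta$ be either $1+\kappa W$ or $\sum_{d\le32N}T_d$. By Lemma \ref{blur}, up to a negligible error,
\begin{align*}
\E\Phi(\Xt)-\E[\Theta(G)\Phi(G)]
&=\E[(L-L_D)\Phi^\circ(G)]+\E[\Phi^\circ(\Xt)-\Phi^\circ(\Gs)]\\
&\qquad+\E[(L_D-\Theta(G))\Phi^\circ(G)]\\
&=:{\rm I}+{\rm II}+{\rm III}.
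\end{align*}
We show that I and II are negligible and that III has the size of the claimed error.

\subsection{Estimate on I}
We prove that
\begin{equation}\label{L1}
\|L-L_D\|_{L^1}\ \text{ is negligible.}
\end{equation}
Let $\mathcal H$ be the set of $H$ such that
$$\|H\|\le3\sqrt n,\qquad\Big|\sum_{j\le k}H_{jj}\Big|\le\sqrt n,\qquad\E\big[|S_{ab}|^2\mid H\big]\le n^{O(\delta)}\quad(4\le a+b\le9).$$
We have $\|H\|=\|V\|$, and $\sum H_{jj}$ is Gaussian with variance $k$. Together with Lemma \ref{wein}(3), this shows that $\mathcal H$ is overwhelming for a suitable absolute constant in $O(\delta)$.

Since $L\ge0$ and $\E L=\E L_D$, we have $\|L-L_D\|_{L^1}=2\E(L_D-L)_+$, and by \eqref{LD} the contribution of $\mathcal H^c$ is negligible. So it suffices to bound $(L_D-L)_+$ by a negligible number uniformly on $\mathcal H$. In the rest of this subsection $H\in\mathcal H$ is fixed, and expectations are over $Q_+$ and $Z$. Put $t=n^{-6/25}$.

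\medskip\noindent{\it Step 1. Good frames.}
Let $\chi''$ be an independent copy of $\chi'$, and define
$$\omega(x)=\exp\Big(-\tfrac12\eta^2|x|^2-\tfrac18\E\big[1-\cos\big\langle x,\sqrt{1-\eta^2}\,(\chi'-\chi'')\big\rangle\big]\Big),\qquad x\in\F .$$
Let $\mathcal Q$ be the event that the following three conditions hold:
\begin{enumerate}
\item[(a)] $\|Qx\|_4\le C\sqrt{k/n}\,\|x\|_2$ for all $x\in\F^k$;
\item[(b)] $\|V_i\|_2^2\le Ck$ and $|(VQ^*)_{ij}|\le t$ for all $i,j$;
\item[(c)] $\int_{\|z\|_2^2>C_0k}\prod_j\omega((zQ^*)_j)\,dz\le e^{-k}$.
\end{enumerate}
We claim that $\PP(\mathcal Q^c)\le\exp(-cn^{1/50-\delta})$ if $C$ and $C_0$ are large. The standard inequalities used here can be found in \cite{Ver}.

For (a), write $Q=\Gamma(\Gamma^*\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. Chevet's inequality and Gaussian concentration give $\|\Gamma\|_{2\to4}\le C(\sqrt k+n^{1/4})$ and $\Gamma^*\Gamma\ge n/2$, except with probability $e^{-k}$.

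For (b), the rows of $Q_+$ have squared norm at most $Ck/n$, except with probability $e^{-k}$. This bounds $\|V_i\|_2$. Extend $Q_+$ to a Haar matrix. If $i\ne j$, then given row $i$ of that matrix, $(VQ^*)_{ij}$ is a linear form of norm at most $\|V_i\|_2$ in row $j$, which is uniform on a sphere. So it exceeds $t$ in modulus with probability at most $Ce^{-cnt^2/k}$. The diagonal entry is a quadratic form in row $i$ with mean $n^{-1}\sum H_{jj}$. The Hanson--Wright inequality gives the same tail for it, since $\|H\|_\HS^2\le9nk$ and $\|H\|\le3\sqrt n$. Finally, $nt^2/k\ge cn^{1/50-\delta}$.

For (c), fix $z$. The vector $zQ^*$ is uniform on a sphere. The density of its first $\lfloor n/2\rfloor$ coordinates is at most a constant times that of independent Gaussians of variance $s=\|z\|_2^2/n$. For such a Gaussian $x$ we have $\E\cos\langle x,y\rangle=e^{-\beta s|y|^2/2}$. As $\chi$ is not constant, it follows that
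$$\E\prod_j\omega((zQ^*)_j)\le C\exp\big(-\tfrac12\eta^2\|z\|_2^2-c\min(\|z\|_2^2,n)\big).$$
The integral of the right side over $\|z\|_2^2>C_0k$ is at most $C^ke^{-cC_0k/2}+(C/\eta)^{2k}e^{-cn}\le e^{-2k}$. Markov's inequality completes the proof of the claim.

\medskip\noindent{\it Step 2. The tails of the Fourier integral.}
Work on $\mathcal Q$ and fix a row $i$. Put
$$w_j=(VQ^*)_{ij},\qquad x_j=(ZQ^*)_{ij},\qquad\pi_i=\prod_j\varphi(A_{ij},B_{ji}).$$
Let $\mathcal Z_i=\{\|Z_i\|_2^2\le C_0k,\ \max_j|x_j|\le t\}$ and $\mathcal Z=\bigcap_i\mathcal Z_i$. By (a), each $x_j$ has variance at most $Ck/n$, so $\PP_Z(\mathcal Z_i^c)\le\exp(-cn^{1/50-\delta})$.

If $\|Z_i\|_2^2\le C_0k$, then (a) and (b) give
$$\sum_j(|w_j|^4+|x_j|^4)\le Ck^4/n^2\le Cn^{4\delta}.$$
By \eqref{psi}, on $\mathcal Z_i$ we have
\begin{equation}\label{row}
\sum_j|\psi(sA_{ij},sB_{ji})|\le Cn^{4\delta}\qquad(s\in\C,\ |s|\le2).
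\end{equation}
In particular, $\E_Z[|\pi_i|\one_{\mathcal Z_i}]\ge\exp(-Cn^{4\delta})$.

Next, for $|w|\le t$ and every $x\in\F$,
\begin{equation}\label{tilt}
|\varphi(w+\ii x,\bar w+\ii\bar x)|\le\varphi(w,\bar w)\,e^{\beta|x|^2/2}\,\omega(x).
\end{equation}
Indeed, the left side divided by the first two factors on the right is the modulus of the characteristic function of $\widetilde\chi$, tilted by $e^{\langle w,\cdot\rangle}$. The Gaussian part of $\widetilde\chi$ contributes $e^{-\beta\eta^2|x|^2/2}$. The tilted law of $\chi'$ has density at least $1/2$ relative to the original law. So the squared modulus of its contribution is at most $1-\frac14\E[1-\cos(\cdots)]$, with the cosine from the definition of $\omega$.

We use \eqref{psi} when $|x_j|\le n^{-\delta}/2$ and \eqref{tilt} otherwise. This gives $|\pi_i|\le\exp(Cn^{6\delta})$ whenever $\|Z_i\|_2^2\le C_0k$. On the remaining region, the factors $e^{\beta|x_j|^2/2}$ cancel the Gaussian weight of $Z_i$, and (c) bounds the integral by $\exp(Cn^{4\delta}-k)$. Hence
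$$\E_Z[|\pi_i|\one_{\mathcal Z_i^c}]\le\exp(-cn^{1/50-\delta})\,\E_Z[|\pi_i|\one_{\mathcal Z_i}].$$
The rows of $Z$ are independent. Multiplying over $i$, we obtain on $\mathcal Q$
\begin{equation}\label{cut}
\big|\Lambda-\E_Z[\Pi\one_{\mathcal Z}]\big|\le e^{-n^{1/100}}\,\E_Z[|\Pi|\one_{\mathcal Z}].
\end{equation}
We have also shown that $\PP((\mathcal Q\cap\mathcal Z)^c)\le e^{-n^{1/100}}$.

\medskip\noindent{\it Step 3. An exponential moment.}
We show that there is an absolute constant $C_1$ such that
\begin{equation}\label{expmom}
\E\big[|\Pi(sA,sB)|\one_{\mathcal Q\cap\mathcal Z}\big]\le\exp(n^{C_1\delta}),\qquad|s|\le2 .
\end{equation}
The method is second order concentration, as in \cite{BCG}. By \eqref{row} the integrand is at most $\exp(Cn^{1+4\delta})$, whereas $\PP(\|Z\|>n^{1/2+3\delta})\le\exp(-cn^{1+6\delta})$. So we may condition $Z$ on the convex set $\|Z\|\le n^{1/2+3\delta}$.

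Realize $Q_+$ as the first columns of a Haar matrix $U$ in $SO(n)$ or $SU(n)$. In the metric $n\|dU\|_\HS^2+\|dZ\|_\HS^2$, the law of $(U,Z)$ satisfies a logarithmic Sobolev inequality with an absolute constant. This is the Bakry--\'Emery criterion; see \cite[Chapter 5]{Mec} for the groups.

Fix a smooth function $\zeta:\C^2\to[0,1]$ that equals one when $|u|,|v|\le2$ and is supported in $|u|,|v|\le3$. Put
$$F=\re\sum_{i,j}\psi(sA_{ij},sB_{ji})\,\zeta(A_{ij}/t,B_{ji}/t).$$
On $\mathcal Q\cap\mathcal Z$ we have $|\Pi(sA,sB)|=e^F$.

The first and second derivatives of each summand in $(A_{ij},B_{ji})$ are $O(t^3)$ and $O(t^2)$. A unit speed geodesic has the form $\theta\mapsto(e^{\theta\Omega}U,Z+\theta\dot Z)$, with $\|\Omega\|_\HS\le n^{-1/2}$ and $\|\dot Z\|_\HS\le1$. Along it, $A=(Q_+H+\ii Z)Q^*$ satisfies
$$\|A'\|_\HS\le Cn^{3\delta},\qquad\|A''\|_\HS\le Cn^{-1/2+3\delta},$$
and so does $B$. Therefore
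$$|F''|\le Ct^2n^{6\delta}+Cnt^3n^{-1/2+3\delta}\le n^{-1/5},$$
and $|\nabla F|$ is $n^{-1/5}$-Lipschitz.

We next check that $|\E F|+\E|\nabla F|^2\le n^{O(\delta)}$. The complement of $\mathcal Q\cap\mathcal Z$ contributes negligibly, since $F$ and $\nabla F$ are polynomially bounded. On $\mathcal Q\cap\mathcal Z$, the function $F$ and its gradient agree with those of $\re\sum s^{a+b}c_{ab}S_{ab}$.

The terms with $a+b\ge10$ contribute at most $n^{2+O(\delta)}t^{10}\le1$ to $F$ and at most $n^{1+O(\delta)}t^9\le1$ to $|\nabla F|$. For the other terms, $\E|S_{ab}|^2\le n^{O(\delta)}$ because $H\in\mathcal H$. Before the conditioning on $\|Z\|$, which costs at most a factor of two, we also have
$$\E|\nabla S_{ab}|^2\le C\,\E|S_{ab}|^2 .$$
To see this, note that polynomials of bounded degree in $(U,\bar U,Z,\bar Z)$ form an invariant space for the Ornstein--Uhlenbeck operator in $Z$ and for $n^{-1}$ times the Casimir operator in $U$. Both operators have norm $O(1)$ on that space.

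The logarithmic Sobolev inequality implies $\E e^{F-\E F}\le\E e^{C|\nabla F|^2}$, by \cite[Theorem 2.1]{BG}. Concentration of the $n^{-1/5}$-Lipschitz function $|\nabla F|$ bounds the right side by $2\exp(2C\,\E|\nabla F|^2)$. This proves \eqref{expmom}.

\medskip\noindent{\it Step 4. Truncating the series.}
Choose $D=\lceil n^{(C_1+1)\delta}\rceil$. Since $\Pi(sA,sB)=\sum_ds^d\Pi_d$, Cauchy's formula on $|s|=2$ and \eqref{expmom} give
$$\sum_{d>D}\E\big[|\Pi_d|\one_{\mathcal Q\cap\mathcal Z}\big]\le2^{-D}\exp(n^{C_1\delta}),$$
which is negligible. The polynomial $\sum_{d\le D}\Pi_d$ has $L^2$ norm at most $n^{CD}$. Its integral over $(\mathcal Q\cap\mathcal Z)^c$ is thus at most $n^{CD}\exp(-n^{1/100}/2)$, which is negligible for small $\delta$.

Combining these bounds with \eqref{cut} and \eqref{expmom}, we see that $\E[\Lambda\one_{\mathcal Q}]-L_D$ is negligible. Since $L\ge\E[\Lambda\one_{\mathcal Q}]$, this proves \eqref{L1}.

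\subsection{Estimate on II}\label{secII}
Put $r_0=\sqrt{n-2m}$. The Hessenberg structure says that $(1-P_{j+1})G=(1-P_{j+1})G(1-P_j)$. Applying this for $j=k-1,\dots,k-m$ gives
$$(1-P)G^m=(1-P)G_0^m,\qquad G_0=(1-P_{4m})G(1-P_{4m}).$$
On the range of $1-P_{4m}$, the matrix $G_0$ is Ginibre of size $n-4m$. By Lemma \ref{known}, $\|G_0^m\|\le\varrho_1^{-1}(n-3m)^{m/2}$ with overwhelming probability. Since $m^2/n\ge n^{2\varepsilon}$, we then have
\begin{equation}\label{power}
\|(1-P)G^m\|\le r_0^m\,e^{-n^{2\varepsilon}/3}.
\end{equation}

By \eqref{LD} and \eqref{L1}, an invariant event that is overwhelming for $(G,q_1)$ is overwhelming for $(\Gs,q_1)$. So we may assume that $\Gs$ satisfies \eqref{power} and that $\Gs$ and $\Xt$ are regular. Since $q_1$ is independent of $\Xt$, we may also assume that $|yq_1|\ge\varrho_1$ for every unit left eigenvector $y$ of $\Xt$, written as a row.

Suppose that $\Gs x=\lambda x$ with $\|x\|=1$ and $|\lambda|\ge r_0$. By \eqref{power}, $\|(1-P)x\|\le e^{-n^{2\varepsilon}/3}$. Thus
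$$\|(\Xt-\lambda)x\|=\|(\Xt-\Gs)(1-P)x\|\le2n^3e^{-n^{2\varepsilon}/3}.$$
By the Bauer--Fike theorem, $\lambda$ is within $\varrho_3$ of an eigenvalue of $\Xt$.

Conversely, suppose that $y\Xt=\lambda y$ with $\|y\|=1$ and $|\lambda|\ge r_0$. The residual $y'=y(\Gs-\lambda)=y(\Gs-\Xt)$ satisfies $y'P=0$. Set
$$y''=y+\sum_{j=0}^{m-1}\lambda^{-j-1}y'(\Gs)^j .$$
The sum telescopes, giving $y''(\Gs-\lambda)=\lambda^{-m}y'(1-P)(\Gs)^m$. This vector has norm at most $2n^3e^{-n^{2\varepsilon}/3}$. For $j<k$ the vector $(\Gs)^jq_1$ lies in the range of $P$, so $y''q_1=yq_1$ and $\|y''\|\ge\varrho_1$. By Bauer--Fike again, $\lambda$ is within $\varrho_3$ of an eigenvalue of $\Gs$.

Both spectra have gaps at least $\varrho_1$. So pairing eigenvalues at distance at most $\varrho_3$ defines a partial bijection, which covers all eigenvalues of modulus at least $r_0$ on both sides. If $\F=\R$, it commutes with conjugation and hence sends real eigenvalues to real ones.

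The two blurrings can be coupled so that all paired eigenvalues land on the same points, except with probability $O(n\varrho_3/\varrho_2)$. Unpaired eigenvalues stay inside the circle of radius $r_0+\varrho_2<r-1$. Therefore
\begin{equation}\label{complete}
\E|\Phi^\circ(\Xt)-\Phi^\circ(\Gs)|\ \text{ is negligible.}
\end{equation}

\subsection{Estimate on III}
The argument of Subsection \ref{secII} also applies with $G$ in place of $\Xt$. In that case $G$ and $\Gs$ are independent copies of each other given $\mathcal F$. Also, $\E[\Phi^\circ(G)\mid\mathcal F]$ depends only on $H$, by invariance. So \eqref{complete} and the Cauchy--Schwarz inequality show that
\begin{equation}\label{project}
\E[\Theta(G)\Phi^\circ(G)]-\E\big[\E[\Theta(G)\mid H]\,\Phi^\circ(G)\big]\ \text{ is negligible}
\end{equation}
for every polynomial $\Theta$ as in Lemma \ref{blur}.

Let $Z'$ be an independent $n\times n$ Ginibre matrix. For a holomorphic polynomial $F$, define its Wick ordering by ${:}F{:}\,(G)=\E_{Z'}F(G+\ii Z',G^*+\ii Z'^*)$. The rotation argument of Lemma \ref{trace}, applied to the pair $(G(1-P),Z'(1-P))$, gives
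$$\E[\,{:}F{:}\,(G)\mid\mathcal F]=\E_ZF(A,B).$$
Wick's formula gives ${:}f{:}=W$. The generating function of the Hermite polynomials gives
$${:}\Pi_d{:}=\sum_{|\alpha|=d}\E[h_\alpha(\Xt)]\,h_\alpha ,$$
which for fixed $d$ differs from $T_d$ by a negligible amount in $L^2$. Lemma \ref{wein} now yields
$$\big\|L_D-\E[1+\kappa W\mid H]\big\|_{L^2}\le\frac{Cm^2}{n^2},\qquad\Big\|L_D-\sum_{d\le32N}\E[T_d\mid H]\Big\|_{L^2}\le Cn^{-N}.$$
With \eqref{project}, this bounds III. So \eqref{first} and \eqref{all} hold for $\Xt$ and all measurable $\Phi$ with $|\Phi|\le1$.

Moreover, $\|\E[W\mid H]\|_{L^2}\le\|f\|_{L^2}\le Cm/n$. By Lemma \ref{blur} and \eqref{project}, $|\E[W\Phi(G)]|\le Cm/n$ uniformly in $\Phi$. Hence $\Xi(\Xt)$ and $\Xi(G)$ are at total variation distance $O(m/n)$.

\subsection{From $\Xt$ to $X$}\label{back}
If $K=\infty$, Theorem \ref{th1} now follows from the second claim of Lemma \ref{smooth}. Let $K<\infty$.

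The variable $\log\|G\|_\HS$ has density at most $Cn$ and is independent of $G/\|G\|_\HS$. Hence, for $x\ge1$ and $0<s<1/2$,
\begin{equation}\label{anti}
\PP\big(\,||\lambda|-x|\le s\ \text{ for some }\lambda\in\spec G\big)\le Cn^2s .
\end{equation}
The same bound holds with $\re\lambda$ in place of $|\lambda|$.

Apply \eqref{all} for $\Xt$ to the indicator of the event in \eqref{anti}, with $x=r$ and $s=n^{-N'}$. This event depends only on $\Xi_{r-1}$. The weight in \eqref{all} has polynomially bounded $L^2$ norm. So, if $N'$ is large enough, $\Xt$ has an eigenvalue within $n^{-N'}$ of the circle $|z|=r$ with probability $O(n^{-N})$. Together with Lemma \ref{smooth}, this gives for every $N$
\begin{equation}\label{XXt}
\PP\big(\dist(\Xi(X),\Xi(\Xt))>n^{-N}\big)=O(n^{-N}).
\end{equation}
Thus \eqref{upper}, \eqref{first} and \eqref{all} pass from $\Xt$ to $X$, and Theorem \ref{th1} is proved.

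For Corollary \ref{cor} we may assume that $\varepsilon<\delta$. Take $m=\lceil n^{1/2+\varepsilon}\rceil$ and $K=3$ in \eqref{upper}. By \eqref{anti}, the matching carries a point across a given circle $|z|=x$ or line $\re z=x$, with $x\ge\sqrt n$, only with probability $O(1/n)$. All three statements follow.

\section{Proof of Theorem \ref{th2}}

Let $\F=\C$ and write $\Xi=\Xi(G)$. Set
$$T=\sum_{\lambda\in\Xi}(|\lambda|^2-r^2),\qquad\xi=\frac{T-\E T}{\sqrt{nm}}.$$
We claim that $\xi$ converges, in law and with its second moment, to a standard normal variable $\mathcal N$, and that
\begin{equation}\label{score}
\Big\|\E[W\mid\Xi]-\frac m{2n}(\xi^2-1)\Big\|_{L^1}=o(m/n).
\end{equation}

In the Schur form of $G$, the entries above the diagonal are i.i.d.\ standard Gaussians independent of the eigenvalues. Averaging over them gives
$$\E[\Tr(G^*G)^2\mid\spec G]=\sum|\lambda_i|^4+2(n-1)\sum|\lambda_i|^2+\mathrm{const}.$$
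Consequently
\begin{equation}\label{w}
w:=2n^2\,\E[W\mid\spec G]=\Big(\sum_i|\lambda_i|^2-\frac{n(n+1)}2\Big)^2+\sum_i(|\lambda_i|^2-n-2)^2+\mathrm{const},
\end{equation}
where the constant makes $\E w=0$.

To condition on $\Xi$ we need a form of Kostlan's theorem that keeps the arguments of the outer points; compare \cite{HKPV}. The eigenvalue density is $|\det(\phi_a(z_i))|^2/n!$, where $\phi_a(z)=z^{a-1}e^{-|z|^2/2}/\sqrt{\pi(a-1)!}$ for $1\le a\le n$. Expand the determinant along the outer points, and average over the arguments of the inner points. The cross terms vanish, and what remains is proportional to
$$\sum_{J\subset\{1,\dots,n\},\ |J|=|\Xi|}\big|\det(\phi_a(z))_{a\in J,\,z\in\Xi}\big|^2\ \mathrm{per}\big(|\phi_a(z)|^2\big)_{a\notin J,\,z\ \mathrm{inner}} .$$
Averaging over the outer arguments as well turns each squared determinant into a permanent.

We can therefore label the squared moduli, on an enlarged probability space, as $Y_1,\dots,Y_n$ with two properties. First, the $Y_a$ are independent Gamma variables with shape $a$. Second, let $J=\{a:Y_a>r^2\}$. Given $\Xi$, $J$ and $(Y_a)_{a\in J}$, the other $Y_a$ are independent Gamma variables conditioned on $Y_a\le r^2$.

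Put $u=(m\sqrt n)^{1/2}$ and $I=\{a\le n:a\ge r^2-u\}$. Then $u=o(m)$ and $u\ge n^{1/2+\varepsilon/2}$. For $a\notin I$, the event $Y_a>r^2$ has negligible probability. So, up to a negligible error in $L^1$, the conditional expectation of \eqref{w} given $\Xi$, $J$ and $(Y_a)_{a\in I\cup J}$ is
\begin{equation}\label{wI}
\Big(\sum_{a\in I}(Y_a-a)\Big)^2-\sum_{a\in I}a+\sum_{a\in I}\Big((Y_a-n-2)^2-\E(Y_a-n-2)^2\Big).
\end{equation}
The last sum has variance $O(m^3n)=o(m^2n^2)$, and $\sum_{a\in I}a=nm(1+o(1))$.

Next, $T=\sum_a(Y_a-r^2)_+$. The difference $T-\sum_{a\in I}Y_a$ is a sum of independent terms, each a $1$-Lipschitz function of one $Y_a$. A term has variance at most $n$, and negligible variance unless $|a-r^2|\le u$. Hence
$$\Big\|\sqrt{nm}\,\xi-\sum_{a\in I}(Y_a-a)\Big\|_{L^2}^2=O(nu)=o(nm).$$
Since $\sum_{a\in I}Y_a$ is a Gamma variable with shape $nm(1+o(1))$, the convergence of $\xi$ follows. Also, \eqref{wI} equals $nm(\xi^2-1)+o(nm)$ in $L^1$. As $\xi$ is a function of $\Xi$, conditioning on $\Xi$ proves \eqref{score}.

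We know \eqref{first} for $\Xt$ and all measurable $\Phi$ with $|\Phi|\le1$. So the total variation distance between $\Xi(\Xt)$ and $\Xi(G)$ is
$$\frac{|\kappa|}2\,\big\|\E[W\mid\Xi]\big\|_{L^1}+O\Big(\frac{m^2}{n^2}\Big)=\Big(\frac{|\kappa|}4\,\E|\mathcal N^2-1|+o(1)\Big)\frac mn=\Big(\frac{|\kappa|}{\sqrt{2\pi e}}+o(1)\Big)\frac mn .$$
For $K=\infty$ this is the theorem, by Lemma \ref{smooth}. For $K<\infty$ it gives the upper bound, by \eqref{XXt}.

For the lower bound, regard $\xi$ as a fixed function of the configuration. By \eqref{first} for $\Xt$ and \eqref{score}, the probabilities of the event $|\xi|\le1$ under $\Xi(\Xt)$ and $\Xi(G)$ differ by
$$\Big(\frac{|\kappa|}2\,\E\big[(1-\mathcal N^2)\one_{|\mathcal N|\le1}\big]+o(1)\Big)\frac mn=\Big(\frac{|\kappa|}{\sqrt{2\pi e}}+o(1)\Big)\frac mn .$$
On the other hand, $K\ge2$ and \eqref{XXt} give a coupling in which the two values of $T$ differ by $O(n^{-1/2})$, except with probability $\Delta_K+O(n^{-2})$. With overwhelming probability, the Ginibre value of $T$ equals $Y_n$ plus an independent variable, and $Y_n$ has density $O(n^{-1/2})$. So the two probabilities differ by at most $\Delta_K+O(1/n)$. This gives the lower bound and completes the proof.

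\begin{thebibliography}{99}

\bibitem{Arn} W. E. Arnoldi. The principle of minimized iterations in the solution of the matrix eigenvalue problem. \emph{Quart. Appl. Math.}, {\bf9} (1951), 17--29.

\bibitem{BGKS1} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.}, {\bf23} (2023).

\bibitem{BGKS2} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, {\bf60} (2024).

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Second-order concentration on the sphere. \emph{Commun. Contemp. Math.}, {\bf19} (2017).

\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, {\bf163} (1999), 1--28.

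\bibitem{CES21} G. Cipolloni, L. Erd\H os and D. Schr\"oder. Edge universality for non-Hermitian random matrices. \emph{Probab. Theory Related Fields}, {\bf179} (2021), 1--28.

\bibitem{CES23} G. Cipolloni, L. Erd\H os and D. Schr\"oder. Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices. \emph{Comm. Pure Appl. Math.}, {\bf76} (2023), 946--1034.

\bibitem{CEX} G. Cipolloni, L. Erd\H os and Y. Xu. Universality of extremal eigenvalues of large random matrices. arXiv:2312.08325.

\bibitem{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, {\bf264} (2006), 773--795.

\bibitem{Ede} A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{J. Multivariate Anal.}, {\bf60} (1997), 203--232.

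\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub. How many eigenvalues of a random matrix are real? \emph{J. Amer. Math. Soc.}, {\bf7} (1994), 247--267.

\bibitem{Gin} J. Ginibre. Statistical ensembles of complex, quaternion, and real matrices. \emph{J. Math. Phys.}, {\bf6} (1965), 440--449.

\bibitem{Han} Y. Han. Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, {\bf3} (2006), 206--229.

\bibitem{HM} X. Hu and Y. Ma. Universality of the convergence rate for spectral radius of complex IID random matrices. arXiv:2505.03198.

\bibitem{Kos} E. Kostlan. On the spectra of Gaussian matrices. \emph{Linear Algebra Appl.}, {\bf162--164} (1992), 385--388.

\bibitem{KV} M. Krishnapur and B. Vir\'ag. The Ginibre ensemble and Gaussian analytic functions. \emph{Int. Math. Res. Not.} (2014), 1441--1464.

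\bibitem{Kwak} H.-G. Kwak. Operator limits of random matrices: Edge universality and sharp approximations. arXiv:2610.35808.

\bibitem{MM} Y. Ma and X. Meng. Exact convergence rate of spectral radius of complex Ginibre to Gumbel distribution. arXiv:2501.08039.

\bibitem{Mec} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{Rid} B. Rider. A limit theorem at the edge of a non-Hermitian random matrix ensemble. \emph{J. Phys. A}, {\bf36} (2003), 3401--3409.

\bibitem{RS} B. Rider and C. D. Sinclair. Extremal laws for the real Ginibre ensemble. \emph{Ann. Appl. Probab.}, {\bf24} (2014), 1621--1651.

\bibitem{TV08} T. Tao and V. Vu. Random matrices: the circular law. \emph{Commun. Contemp. Math.}, {\bf10} (2008), 261--307.

\bibitem{TV15} T. Tao and V. Vu. Random matrices: universality of local spectral statistics of non-Hermitian matrices. \emph{Ann. Probab.}, {\bf43} (2015), 782--874.

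\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
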